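# Demodulating Any K Asynchronous Users from Any 4K − 1 Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random access in cellular networks and RFID requires a receiver to identify a few active users whose delays and channel gains are unknown. For the standard deterministic signatures of length $P$, known guarantees either assume randomness or stop near $\sqrt P$ users. This paper determines the worst-case limit for Alltop Gabor signatures of prime length. Any $4K-1$ samples identify every set of $K$ users, for all delays and all complex gains, and $4K-2$ samples need not. A deterministic polynomial-time detector attains this limit. It tolerates noise that is exponentially small relative to the weakest user, whatever the powers of the others. The guarantee rests on an extension of Chebotarev's theorem: a nontrivial combination of $K$ polynomial phases of degree $D$ has at most $D(K-1)$ zeros modulo $P$. In particular, the Alltop Gabor frame has spark exactly $(P+3)/2$. The same method recovers a $K$-sparse signal of prime length from any $2K$ Fourier coefficients in polynomial time. Kerdock codes have the same coherence as the Gabor signatures, yet fail with at most $\sqrt{2P}$ users.

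## I. Introduction

Multi-User Detection (MUD) on a random access channel begins with deciding who has transmitted. The receiver may be a base station, an RFID reader or a node discovering its neighbors. It observes a superposition of a few signatures, each with an unknown delay and an unknown complex gain. Chi, Xie and Calderbank [1] use a cyclic prefix to turn this into sparse recovery with a block-circulant dictionary. They propose Gabor frames and Kerdock codes as signatures, and state guarantees for $K$ random users from $O(K\log P)$ samples.

Without randomness much less is known. Both dictionaries have coherence $1/\sqrt P$. Even with all $P$ samples and no noise, this guarantees identification only for $K<(1+\sqrt P)/2$. We ask whether this square-root bottleneck belongs to the signatures or only to the analysis.

### A. Main Contributions

First, we determine the worst-case limit of the Alltop Gabor signatures. Every set of $4K-1$ samples identifies every pattern of $K$ users, delays and gains, and this number cannot be lowered. With all samples, the limit is exactly $\lfloor (P+1)/4\rfloor$ users. Behind this are a zero bound for sums of polynomial phases of any degree and an exact minimum-rank formula for chirps.

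Second, we give a polynomial-time detector that attains the limit. To leading $P$-adic order, the samples are the syndromes of two Reed–Solomon-type codes, so interference can be cancelled one $P$-adic digit at a time. Lattice reduction extends this decoder to arbitrary complex gains and finite-precision samples.

Third, we show that for Kerdock codes the bottleneck is real. The simulations in [1] favor Kerdock codes on random patterns. In the worst case the order is reversed.

These are results at high signal-to-noise ratio (SNR). They determine how many users can be separated, and they do not replace average-case guarantees at moderate SNR.

### B. Relationship to Prior Work

The coherence bound for the Alltop frame appears in radar [2] and channel identification [3]. Guarantees for nearly linear $K$, in those settings and in random access [4], use random signals or random signatures. Chirp reconstruction [5] is fast, but has no worst-case guarantee at linear sparsity. Bourgain et al. [6] prove restricted isometry slightly beyond the square root for a selected subset of chirps. Kümmerle and Mixon [7] reach the exponent $2/3$ with a different frame. Restricted isometry gives far more stability than we obtain, but neither result applies to the whole Alltop frame. Generic Gabor frames of prime length have full spark [8], which says nothing about the Alltop window.

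Chebotarev's theorem states that all minors of the Fourier matrix of prime order are nonzero. It underlies Tao's uncertainty principle [9] and the full spark of the Paley frame [10]. Reduction modulo the prime above $P$ is its classical method of proof [11], and is also ours. Candès, Romberg and Tao [12] observe that any $2K$ Fourier coefficients then determine a $K$-sparse signal. Prony's method finds that signal when the frequencies form an arithmetic progression. We know of no earlier polynomial-time method for arbitrary frequencies and gains.

The closest work is that of Li [13] on support uncertainty for mutually unbiased bases. Li shows that a vector with $2\le k<P$ nonzero entries is orthogonal to at most $P+2\lfloor k/2\rfloor-2$ chirps. That proof uses a cyclotomic expansion and counts zeros one basis at a time, so it is close in spirit to our quadratic case. Its conclusion says when a large set of chirps spans, whereas identification requires small sets to be independent. Theorem 2 answers both questions and implies Li's bound.

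The detector uses the Berlekamp–Massey algorithm [14], shortest recurrences over finite rings as in [15], and LLL reduction [16]. Lattice reduction was applied to regression with discrete coefficients in [17]. Our gains are not discrete, so we apply it to the linear relations that the received signal satisfies.

### C. Organization of this paper and Notations

Sections II and III give the model and the front-end. Section IV presents the detector and its guarantees, which are proved in Section V. Sections VI and VII compare signature families, and Section VIII concludes.

Except when Kerdock codes are discussed, $P\ge5$ is prime, $\omega=\exp(2\pi\sqrt{-1}/P)$ and $\lambda=\omega-1$. We identify $\mathbb F_P$ with $\{0,\dots,P-1\}$. Fix an extension $v$ of the $P$-adic valuation to $\overline{\mathbb Q}$, normalized so that $v(\lambda)=1$ and $v(P)=P-1$. Let $\mathcal O=\{c:v(c)\ge0\}$. A bar denotes reduction from $\mathcal O$ to its residue field $\Bbbk\supset\mathbb F_P$. The *spark* of a dictionary is the least size of a dependent set of columns.

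## II. System Model

We use the Gabor signatures of [1] with the Alltop seed, omitting normalization. For $\ell\in\mathbb F_P$, the $\ell$th sequence has spectrum $\omega^{(x-\ell)^3}$ on the subcarriers $x\in\mathbb F_P$. After the cyclic prefix is removed, a shift by $t$ chips multiplies this spectrum by $\omega^{-tx}$.

If the maximum delay is $\tau$, each user owns $\tau+1$ pairs $(\ell,t)$, one for each possible delay. For $\tau=P-1$ a user owns all shifts of one sequence. For smaller $\tau$ several users may share a sequence.

An active user contributes one of its pairs with an unknown complex gain, which includes the transmitted symbol. Recovering the active users and their delays therefore means finding the support of a $K$-sparse vector of length $P^2$. We allow every such vector, so multipath is included if $K$ counts paths.

## III. Compressive MUD Front-End

A bank of $M$ generalized matched filters measures the subcarriers in an arbitrary set $\Omega\subseteq\mathbb F_P$ of size $M$. We have
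$$(x-\ell)^3-tx=x^3+ax^2+bx-\ell^3,\qquad a=-3\ell,\quad b=3\ell^2-t,$$
and $(\ell,t)\mapsto(a,b)$ is a bijection. Removing the known factor $\omega^{x^3}$ and absorbing constants into the gains gives
$$y(x)=\sum_{a,b\in\mathbb F_P}z_{a,b}\,\omega^{ax^2+bx}+w(x),\qquad x\in\Omega. \tag{1}$$

We write this as $y=Xz+w$ and call $a$ the *rate* of the chirp $\omega^{ax^2+bx}$. The support $\mathcal I$ of $z$ has at most $K$ elements, of which $m_a$ have rate $a$.

Cyclic shifts of Zadoff–Chu sequences are also chirps. Hence (1) also describes chip-rate subsampling of those sequences.

## IV. Noncoherent Detection Algorithms

### A. Algebraic Cancellation Detector

For a function $y:\Omega\to\overline{\mathbb Q}$, write its interpolating polynomial as $y(x)=\sum_{n<M}y_nx^n$. For each $D\ge1$ fix $\rho_D$ with $\rho_D^D=\lambda$. Let $\mathcal A_D$ consist of the functions with $v(y_n)\ge n/D$ for all $n$. The *symbol* of $y\in\mathcal A_D$ is
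$$\sigma_D(y)=\sum_{n<M}\overline{y_n\rho_D^{-n}}\,Z^n\ \in\ \Bbbk[Z]/(Z^M).$$

Put $\rho=\rho_2$ and $R=\mathbb Z_{(P)}[\rho]$. The element $\rho$ is a root of the Eisenstein polynomial $((1+Z^2)^P-1)/Z^2$. Thus $R$ is a discrete valuation ring with uniformizer $\rho$ and residue field $\mathbb F_P$.

The detector estimates the moments
$$u_a(n)=\sum_b z_{a,b}\,\eta_b^{\,n},\qquad \eta_b=\frac{\omega^b-1}{\rho}\in\rho R,\qquad 0\le n<P.$$
By the binomial theorem,
$$\sum_b z_{a,b}\,\omega^{bx}=\sum_{n<P}u_a(n)\rho^n\binom xn,\qquad 0\le x<P. \tag{2}$$
Hence $Xz=\mathcal S(u)$, where
$$\mathcal S(u)(x)=\sum_a\omega^{ax^2}\sum_{n<P}u_a(n)\rho^n\binom xn.$$

Algorithm 1 treats exact samples. Section V-C gives the details of its steps.

**Algorithm 1: Detector for exact samples**

*Input:* $K$ and $y=Xz\in\mathbb Q(\omega)^\Omega$. *Output:* the support of $z$.

1. If $y=0$, return the empty set. Otherwise compute an integer $\kappa$ that bounds $|v(z_{a,b})|$ on the support, and multiply $y$ by $\lambda^\kappa$.
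2. For each guess $a_0\in\mathbb F_P$ of an active rate, run steps 3 and 4. Abandon the guess if a step fails.
3. For $q=0,\dots,4\kappa+2P-1$, given $u$ modulo $\rho^q$:
   - *Predict.* For each $a$, find a shortest recurrence $u_a(n+m)\equiv\sum_{i<m}\alpha_iu_a(n+i)\pmod{\rho^q}$, valid for $0\le n<P-m$, with all $\alpha_i\in\rho R$. Lift the first $m$ terms to $R$ and extend them by this recurrence to a sequence $\tilde u_a$.
   - *Cancel.* Compute $\sigma_2\big(\rho^{-q}(y-\mathcal S(\tilde u))\big)$.
   - *Decode.* Apply Berlekamp–Massey to the even and odd parts of this symbol, using $a_0$, to obtain $u$ modulo $\rho^{q+1}$.
4. Invert (2) to obtain a candidate support. If it has at most $K$ columns and $y$ lies in their span, return the support of that representation.

Algorithm 2 treats noisy samples by reducing them to exact ones. It searches for filters $\phi\in\mathbb Z[\omega]^\Omega$ that nearly null $y$. Write $\phi\cdot y=\sum_x\phi(x)y(x)$. In the basis $1,\dots,\omega^{P-2}$, a filter is an integer vector of dimension $\nu=M(P-1)$, with Euclidean norm $|\phi|$. Put
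$$B=4^{P^4},\qquad H=2^{\nu/2}P^P.$$

**Algorithm 2: Detector for noisy samples**

*Input:* $K$ and finite-precision samples $y$. *Output:* the support of $z$.

1. Approximate each $B\omega^ky(x)$, for $0\le k\le P-2$, to within $1$ by a Gaussian integer. These coefficients define a $\mathbb Z$-linear form $\Lambda(\phi)\approx B\,\phi\cdot y$.
2. Compute an LLL-reduced basis of the lattice $\{(\phi,\Re\Lambda(\phi),\Im\Lambda(\phi))\}$. Let $\mathcal F$ be the set of filters whose basis vectors have length at most $H$.
3. Compute a basis, with entries in $\mathbb Q(\omega)$, of $W=\{g\in\mathbb C^\Omega:\phi\cdot g=0\text{ for all }\phi\in\mathcal F\}$.
4. Apply Algorithm 1 to each basis vector and return the union of the supports.

### B. Performance Guarantees

The first theorem is the source of all the guarantees. Its case $D=1$ is Chebotarev's theorem.

**Theorem 1.** *Let $f_1,\dots,f_K\in\mathbb F_P[x]$ be distinct polynomials of degree at most $D$ with zero constant term. Suppose that their coefficients of $x^D$ take $r$ distinct values. If $c_1,\dots,c_K\in\mathbb C$ are not all zero, then $\sum_jc_j\omega^{f_j(x)}$ has at most*
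$$(D-1)(K-1)+r-1\ \le\ D(K-1)$$
*zeros in $\mathbb F_P$.*

The bound $D(K-1)$ is attained whenever $D$ divides $P-1$ and $D(K-1)<P$. Indeed, a nontrivial combination of $K$ phases $\omega^{ax^D}$ can be made to vanish on $K-1$ cosets of the $D$th roots of unity.

For chirps there is an exact answer for every distribution of columns among the rates.

**Theorem 2.** *Fix $1\le M\le P$ and integers $0\le m_a\le P$. Among all submatrices of $(\omega^{ax^2+bx})$ with $M$ rows and $m_a$ columns of each rate $a$, the minimum rank is*
$$\min\Big\{\sum_a\Big\lceil\frac{m_a}2\Big\rceil,\Big\lceil\frac M2\Big\rceil\Big\}+\min\Big\{\sum_a\Big\lfloor\frac{m_a}2\Big\rfloor,\Big\lfloor\frac M2\Big\rfloor\Big\}. \tag{3}$$

In particular, a square submatrix is nonsingular whenever at most one $m_a$ is odd. The next theorem is the guarantee for MUD.

**Theorem 3.** *Let $\Omega\subseteq\mathbb F_P$ have $M$ elements.*

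*(a) If $M\ge4K-1$, then $z\mapsto Xz$ is injective on complex vectors with at most $K$ nonzero entries.*

*(b) Suppose in addition that every nonzero entry of $z$ has modulus at least $1$, and that $\|w\|_\infty\le4^{-P^4}$. Then Algorithm 2 returns the support of $z$, in time polynomial in $P$ and the bit length of the samples.*

*(c) If $M\le4K-2$ and $\Omega=\{0,\dots,M-1\}$, then injectivity fails, even for patterns with at most one user of each rate.*

Rounding of the samples counts as noise. After scaling, (b) depends on the gains only through the weakest user.

**Corollary 4.** *Under the gain and noise conditions of Theorem 3(b), the support of a $K$-sparse vector in $\mathbb C^P$ can be found in polynomial time from any $2K$ of its Fourier coefficients.*

We have not optimized the noise level, but no guarantee for all $\Omega$ can hold at polynomial SNR. The expansion of $(1-\omega^{x^2})^{2K-1}$ is the difference of two $K$-user signals whose gains have modulus at least $1$. On $\{0,\dots,M-1\}$ its modulus is at most $(2\pi M^2/P)^{2K-1}$.

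## V. Proofs of Main Theorems

The symbol turns a polynomial phase into an exponential that depends only on its top coefficient. Lower coefficients contribute polynomial factors, whose degrees we control by induction.

### A. Preparations

Let $E(T)=\sum_{k<P}T^k/k!\in\mathbb F_P[T]$. The following three lemmas are proved in the Appendix.

**Lemma 1.** *The set $\mathcal A_D$ is a ring and $\sigma_D$ is a ring homomorphism. For $G\in\mathcal O[Z]$, the function $G(\rho_Dx)$ lies in $\mathcal A_D$ and has symbol $\overline G$. If $f\in\mathbb F_P[x]$ has degree at most $D$ and its coefficient of $x^D$ is $a$, then $\omega^f\in\mathcal A_D$ and $\sigma_D(\omega^f)=E(aZ^D)$.*

**Lemma 2.** *Let $0\le L\le P$ and $0\le d_a\le P$ for $a\in\mathbb F_P$. On tuples of polynomials $Q_a\in\Bbbk[T]$ with $\deg Q_a<d_a$, the map*
$$(Q_a)_a\ \mapsto\ \sum_aQ_a(T)E(aT)\bmod T^L$$
*has rank $\min\{\sum_ad_a,L\}$.*

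**Lemma 3.** *Let $A$ be a nonsingular matrix over $\mathbb Z[\omega]$ of order at most $P$. If all conjugates of its entries have modulus at most $h\ge1$, then $\|A^{-1}\|_{\infty\to\infty}\le(Ph)^{P^2}$.*

For $y\ne0$, call an index $n$ *dominant at slope $\theta$* if it minimizes $v(y_n)-\theta n$. When $\sigma_D(y)\ne0$, its exponents are exactly the indices dominant at slope $1/D$. We will use the following monotonicity:
$$\text{if $n_0$ is dominant at $\theta$ and $\theta'<\theta$, then every index dominant at $\theta'$ is at most $n_0$.} \tag{4}$$
Indeed, $n>n_0$ implies $v(y_n)-v(y_{n_0})\ge\theta(n-n_0)>\theta'(n-n_0)$.

### B. Proof of Theorem 1

Put $n^*=(D-1)(K-1)+r-1$. We prove a stronger statement.

**Lemma 4.** *Suppose that $M>n^*$ and that all $c_j$ are nonzero algebraic numbers. Then $y=\sum_jc_j\omega^{f_j}$ is not identically zero on $\Omega$, and some index at most $n^*$ is dominant for $y$ at slope $1/D$.*

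*Proof.* We use induction on $D$. Group the terms by their coefficient of $x^D$:
$$y=\sum_a\omega^{ax^D}g_a,$$
where $g_a$ combines $m_a$ phases of degree at most $D-1$.

We claim that each of these $r$ functions $g_a$ is nonzero, and that all its dominant indices at slope $1/D$ are at most $(D-1)(m_a-1)$. For $D=1$, each $g_a$ is a nonzero constant. For $D\ge2$, the induction hypothesis applies because $(D-1)(m_a-1)\le n^*<M$. It gives an index at most $(D-1)(m_a-1)$ that is dominant at slope $1/(D-1)$. The claim follows from (4).

Multiply $y$ by a scalar so that every $g_a$ lies in $\mathcal A_D$ and at least one $G_a=\sigma_D(g_a)$ is nonzero. Then $\deg G_a\le(D-1)(m_a-1)$, and Lemma 1 gives
$$\sigma_D(y)=\sum_aG_a(Z)E(aZ^D)\bmod Z^M.$$

Choose $0\le i<D$ such that some $G_a$ has a term whose exponent is congruent to $i$ modulo $D$. Write that part of $G_a$ as $Z^iQ_a(Z^D)$. For each nonzero $Q_a$ put $d_a=\deg Q_a+1$, and let $L$ be the sum of these numbers. Each satisfies
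$$i+D(d_a-1)\le(D-1)(m_a-1).$$
There are between $1$ and $r$ such inequalities. Adding them gives
$$i+D(L-1)\le(D-1)(K-r)+D(r-1)=n^*.$$

In particular $L\le P$. By Lemma 2, $\sum_aQ_a(T)E(aT)$ has a nonzero coefficient at some exponent $k<L$. Hence $\sigma_D(y)$ has a nonzero coefficient at the exponent $i+Dk\le n^*<M$. ∎

Now suppose that a nontrivial complex combination vanishes on a set $\Omega$ of $n^*+1$ points. The matrix entries are algebraic, so a nontrivial algebraic combination also vanishes there. Deleting its zero terms cannot increase $n^*$. This contradicts Lemma 4. ∎

### C. Proof of Theorem 3

**Parts (a) and (c).** The difference of two distinct patterns is a nontrivial combination of at most $2K$ chirps. By Theorem 1 it has at most $4K-2$ zeros, which proves (a).

For (c), the chirps $\omega^{ax(x-M+1)}$ are invariant under $x\mapsto M-1-x$. On $\Omega$ they therefore span a space of dimension at most $\lceil M/2\rceil$. Any $\lceil M/2\rceil+1\le\min\{2K,P\}$ of them are dependent. Splitting a dependence into two parts of at most $K$ terms proves (c).

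**Correctness of Algorithm 1.** Let $y=Xz\in\mathbb Q(\omega)^\Omega$. The active columns are independent. By Cramer's rule, each nonzero $z_{a,b}$ is a quotient of elements of $\mathbb Z[\omega]$ whose conjugates are at most exponential in a polynomial of the input size. For nonzero $c\in\mathbb Z[\omega]$ we have $v(c)\le\log_P|\mathrm{Norm}(c)|$. This gives a computable, polynomially bounded $\kappa$. After step 1 we have $0\le v(z_{a,b})\le2\kappa$ on the support, and all moments lie in $R$.

Consider a guess $a_0$ with $m_{a_0}\ge1$. Suppose that $u$ is known modulo $\rho^q$, which is vacuous for $q=0$.

*Predict.* The sequence $u_a$ satisfies the recurrence with characteristic polynomial $\prod_{b:(a,b)\in\mathcal I}(Z-\eta_b)$. This polynomial is congruent to $Z^{m_a}$ modulo $\rho$. So the shortest admissible recurrence has order $m\le m_a$, and it produces $\tilde u_a\equiv u_a\pmod{\rho^q}$.

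The sequence $\delta_a=\rho^{-q}(u_a-\tilde u_a)$ has entries in $R$ and is annihilated by the product of the two characteristic polynomials. That product is congruent to $Z^{m+m_a}$ modulo $\rho$. Therefore
$$\overline{\delta_a(n)}=0\qquad\text{for }n\ge2m_a. \tag{5}$$

*Cancel.* By Lemma 1, $\rho^n\binom xn$ has symbol $Z^n/n!$. Together with (5), this shows that the scaled residual $\mathcal S(\delta)$ has symbol
$$\sum_aE(aZ^2)\sum_{n<2m_a}\overline{\delta_a(n)}\,\frac{Z^n}{n!}\ \bmod Z^M.$$
Put $T=Z^2$. The even part, and the odd part divided by $Z$, each have the form $\sum_aQ_a(T)E(aT)$ with $\deg Q_a<m_a$. Since $M\ge4K-1$, both are known modulo $T^{2K-1}$.

*Decode.* Take either part and write $Q_a=\sum_i\beta_{a,i}T^i$. Its coefficient of $T^k$, multiplied by $k!$, is
$$s_k=\sum_{a,i}\beta_{a,i}\,\frac{d^i}{dA^i}A^k\Big|_{A=a}.$$
This formula defines $s_k\in\mathbb F_P$ for every $k\ge0$, and
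$$\sum_{k\ge0}s_kA^{-k-1}=\sum_{a,i}\frac{i!\,\beta_{a,i}}{(A-a)^{i+1}}. \tag{6}$$
The sequence $s_k$ is annihilated by $\prod_a(A-a)^{m_a}$, which has degree at most $K$ and has the root $a_0$. So $s_{k+1}-a_0s_k$ satisfies a recurrence of order at most $K-1$, and its first $2K-2$ terms are known.

Berlekamp–Massey determines a sequence of linear complexity at most $L$ from its first $2L$ terms [14]. We thus obtain the rational function (6), whose partial fractions give every $\beta_{a,i}$. The two parities and (5) determine $\delta$ modulo $\rho$, and hence $u$ modulo $\rho^{q+1}$.

*Termination.* At the end $u$ is known modulo $\rho^{4\kappa+2P}$. Fourier inversion of (2) divides only by $P$, so it gives each $z_{a,b}$ with an error of valuation greater than $2\kappa$. This determines the support. By (a), a wrong guess cannot pass step 4 with a wrong answer.

It suffices to compute modulo $\rho^{4\kappa+3P}$. Each prediction consists of at most $P$ systems of linear congruences per rate, and there are polynomially many predictions. Algorithm 1 therefore runs in polynomial time.

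**Correctness of Algorithm 2.** Let $y^0=Xz$, let $V$ be the span of the active columns, and put $k=|\mathcal I|$. Since $\nu\le P^2$ and $B\|w\|_\infty\le1$,
$$|\Lambda(\phi)-B\,\phi\cdot y^0|\le2P|\phi|. \tag{7}$$

We first show that $W\subseteq V$. By Cramer's rule, $V$ is the common kernel of $M-k$ filters, each with at most $k+1$ nonzero entries that are $k\times k$ minors of $X$ up to sign. These filters satisfy $|\phi|\le(k+1)!\sqrt P\le P^{K+1}$. They null $y^0$, so by (7) their lattice vectors have length at most $3P^{K+2}\le P^P$. Here we used only $K\le(P-1)/2$.

An LLL-reduced basis, which is computable in polynomial time, satisfies $|\mathbf b_i|\le2^{(j-1)/2}|\mathbf b_j^*|$ for $i\le j$, where $\mathbf b_j^*$ are the Gram–Schmidt vectors [16]. A lattice vector whose last nonzero coordinate is the $j$th has length at least $|\mathbf b_j^*|$. Hence every lattice vector of length at most $P^P$ is a combination of basis vectors of length at most $H$. The filters defining $V$ thus lie in the span of $\mathcal F$, and $W\subseteq V$.

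We next show that $W$ involves every active user. Each $\phi\in\mathcal F$ satisfies $|\phi\cdot y^0|\le3PH/B$ by (7), and the conjugates of its entries have modulus at most $PH$. Apply Lemma 3 to a largest nonsingular submatrix of the matrix with rows $\mathcal F$. This gives $g\in W$ with
$$\|y^0-g\|_\infty\le(P^2H)^{P^2}\cdot3PH/B.$$

Write $g=Xz'$ with $z'$ supported in $\mathcal I$. Applying Lemma 3 to $k$ independent rows of the active columns gives
$$\|z-z'\|_\infty\le(P^3H)^{P^2+1}/B<1.$$
The last step uses $\log_2(P^3H)\le P^2/2+(P+3)\log_2P\le\frac54P^2$ for $P\ge5$.

So $z'$ has support exactly $\mathcal I$. Every basis vector of $W$ is a valid input to Algorithm 1 with support inside $\mathcal I$. Since $g$ is a combination of these vectors, their supports cover $\mathcal I$. This proves (b). ∎

*Proof of Corollary 4.* Only the exact decoder changes. Scale the gains to be $P$-integral, and suppose that $z$ is known modulo $\lambda^q$. Choose a lift $\tilde z$ that vanishes wherever $z\equiv0$. Then $\delta=\lambda^{-q}(z-\tilde z)$ is $K$-sparse, and the scaled residual has $\sigma_1$-symbol $\sum_b\overline{\delta_b}\,E(bZ)$. This supplies $\sum_b\overline{\delta_b}\,b^k$ for $k<2K$. Berlekamp–Massey gives $\overline\delta$, and hence $z$ modulo $\lambda^{q+1}$. After $2\kappa+1$ steps the support is known. The analysis of Algorithm 2 applies unchanged. ∎

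### D. Proof of Theorem 2

If some $m_a>M$, the rank is $M$ by Theorem 1 with $D=1$, and (3) also equals $M$. So assume that all $m_a\le M$.

Let $V_a$ be the $\overline{\mathbb Q}$-span of the $m_a$ linear phases $\omega^{bx}$ selected at rate $a$. By Lemma 4 and (4), $V_a$ has dimension $m_a$. Moreover, every nonzero $g\in V_a$ has all its dominant indices at slope $1/2$ below $m_a$.

It follows that $g\mapsto(g_0,\dots,g_{m_a-1})$ is a bijection from $V_a$ to $\overline{\mathbb Q}^{\,m_a}$. For $i<m_a$, choose $g$ with $g_i=\rho^i$ and the other coefficients below $m_a$ equal to zero. Its only dominant index is $i$, so $\sigma_2(g)=Z^i$.

The column span therefore contains functions with symbols $Z^iE(aZ^2)$ for all $a$ and all $i<m_a$. Apply Lemma 2 to the even and odd values of $i$ separately. The dimension spanned by these symbols is exactly (3). A minor that is nonzero after reduction is nonzero, so the rank is at least (3).

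For equality, choose $\Omega$ and each set of frequencies $b$ invariant under negation modulo $P$. Such sets exist in every cardinality. The column span is then generated by $\sum_a\lceil m_a/2\rceil$ even functions and $\sum_a\lfloor m_a/2\rfloor$ odd functions. The even and odd functions on $\Omega$ form spaces of dimensions $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. So the rank is at most (3). ∎

## VI. Deterministic Signature Waveforms

### A. Gabor Frames

**Corollary 5.** *The Alltop Gabor frame has spark $(P+3)/2$. So does the standard complete set of mutually unbiased bases, formed by the $P^2$ chirps and the $P$ coordinate vectors.*

*Proof.* A dependence involving $K_1\ge1$ chirps and $K_2$ coordinate vectors gives $P-K_2\le2K_1-2$ by Theorem 1. Since $P$ is odd, $K_1+K_2\ge(P+3)/2$. Conversely, any $(P+3)/2$ of the even functions $\omega^{ax^2}$ are dependent. ∎

Delays need not be whole chips. A real delay $t\in[0,P)$ multiplies subcarrier $x$ by $\exp(-2\pi\sqrt{-1}\,tx/P)$. Refining the delay grid costs no samples.

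**Proposition 1.** *Let $\Omega$ consist of at least $4K-1$ consecutive subcarriers. Then the noiseless samples distinguish all patterns of at most $K$ users whose delays are rational with denominators prime to $P$.*

*Proof.* See Appendix D.

### B. Kerdock Codes

Here $P=2^s$ with $s\ge2$. The quaternary Kerdock codewords $\psi_{a,b}$ are indexed by $a,b\in\mathbb F_{2^s}$. Their Galois-ring description [18] gives
$$\psi_{a,b}(x)=\psi_{a,0}(x)(-1)^{\mathrm{tr}(bx)},\qquad \psi_{a,0}(x+x')=\psi_{a,0}(x)\psi_{a,0}(x')(-1)^{\mathrm{tr}(a^2xx')}.$$
A cyclic shift replaces $(a,b)$ by $(\xi a,\xi b)$ with $\xi\ne0$. For $a\ne0$ the cyclic blocks are therefore labelled by $b/a$. We assign one block to each user.

**Proposition 2.** *There are two different patterns, each with $2^{\lceil s/2\rceil}\le\sqrt{2P}$ distinct users and unit gains, that produce the same Kerdock signal on all $P$ coordinates.*

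*Proof.* See Appendix E.

## VII. Numerical Examples

Table I evaluates the bounds with all samples, all cyclic delays and no noise. The entries follow from Theorem 3 and Proposition 2, and are not simulations. The gap between the two families grows like $\sqrt P$.

**Table I.** Number of users that can always be identified together with their delays.

| Signatures | $P$ | Guaranteed by coherence | Worst-case limit |
|---|---|---|---|
| Alltop Gabor | 127 | 6 | 32 |
| Kerdock | 128 | 6 | at most 15 |
| Alltop Gabor | 8191 | 45 | 2048 |
| Kerdock | 8192 | 45 | at most 127 |

## VIII. Conclusions

For exact identification, the square-root bottleneck is a property of Kerdock codes and only an artifact of coherence for Alltop Gabor frames. The Gabor signatures separate any $K$ users from any $4K-1$ samples, this count is optimal, and a polynomial-time detector attains it. We leave open the best noise tolerance, identification for all irrational delays, and efficient detection for phases of degree three and higher.

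## Appendix

### A. Proof of Lemma 1

The polynomial $\prod_{x\in\Omega}(Z-\rho_Dx)$ is monic over $\mathcal O$ and reduces to $Z^M$. Division by it shows that $\mathcal A_D$ consists exactly of the functions $G(\rho_Dx)$ with $G\in\mathcal O[Z]$, and that the symbol is $\overline G\bmod Z^M$. This proves the first two assertions.

Represent $f$ with nonnegative integer coefficients. Then
$$\omega^{f(x)}=(1+\lambda)^{f(x)}=\sum_{k<P}\frac1{k!}\prod_{i<k}\big(\lambda f(x)-i\lambda\big)+\varepsilon(x),$$
where $\varepsilon$ takes values in $\lambda^P\mathcal O$. Since $\lambda x^d=\rho_D^{D-d}(\rho_Dx)^d$, the function $\lambda f$ lies in $\mathcal A_D$ and has symbol $aZ^D$. So the sum has symbol $E(aZ^D)$.

Differences of distinct elements of $\Omega$ are units of $\mathcal O$. Lagrange interpolation therefore gives $v(\varepsilon_n)\ge P>n/D$ for all $n<M$. Hence $\varepsilon\in\mathcal A_D$ and its symbol is zero. ∎

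### B. Proof of Lemma 2

For $k<L$, the coefficient of $T^k$ in $T^iE(aT)$, multiplied by $k!$, is the $i$th derivative of $A^k$ at $A=a$. Up to nonzero scalings, the transposed map thus sends a polynomial $h$ of degree less than $L$ to the values $h^{(i)}(a)$ with $i<d_a$. Since $i<P$, its kernel consists of the multiples of $\prod_a(A-a)^{d_a}$. That kernel has dimension $\max\{L-\sum_ad_a,0\}$. ∎

### C. Proof of Lemma 3

Every conjugate of a minor of $A$ has modulus at most $(Ph)^P$. The product of the $P-1$ conjugates of $\det A$ is a nonzero integer, so $|\det A|\ge(Ph)^{-P(P-2)}$. Each entry of $A^{-1}$ therefore has modulus at most $(Ph)^{P(P-1)}$, and each row has at most $P$ entries. ∎

### D. Proof of Proposition 1

For an admissible delay, $\exp(-2\pi\sqrt{-1}\,t/P)$ is uniquely a power of $\omega$ times a root of unity $\zeta$ of order prime to $P$. Two indistinguishable patterns would thus give
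$$\sum_\zeta\zeta^xy_\zeta(x)=0\qquad(x\in\Omega),$$
where $y_\zeta$ is a nontrivial combination of $K_\zeta$ chirps and $\sum_\zeta K_\zeta\le2K$. We may take the coefficients to be algebraic.

By Lemma 4 and (4), the dominant indices of $y_\zeta$ at slope $0$ are at most $2K_\zeta-2$. Scale so that all interpolation coefficients lie in $\mathcal O$ and one is a unit. Reduction gives
$$\sum_\zeta\overline\zeta^{\,x}G_\zeta(x)=0\qquad(x\in\Omega),$$
with polynomials $G_\zeta$, not all zero, of degree at most $2K_\zeta-2<P$. The residues $\overline\zeta$ are distinct and nonzero, because the orders are prime to $P$.

As a sequence on $\mathbb Z$, the left side satisfies the reversible recurrence with characteristic polynomial $\prod_\zeta(Z-\overline\zeta)^{2K_\zeta-1}$. Its order is at most $4K-1$, so the sequence vanishes identically. The summands lie in distinct generalized eigenspaces of the shift, so each vanishes. Thus each $G_\zeta$ vanishes on $\mathbb F_P$ and is the zero polynomial, a contradiction. ∎

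### E. Proof of Proposition 2

We use a version of the classical Dirac comb [19]. Fix distinct nonzero $a,a'$ and consider the symmetric bilinear form $\mathrm{tr}((a+a')^2xx')$. It is alternating on the hyperplane $\mathrm{tr}((a+a')x)=0$. It therefore vanishes identically on a subspace $U$ of dimension $\lceil(s-1)/2\rceil=\lfloor s/2\rfloor$.

On $U$ the ratio $\psi_{a,0}/\psi_{a',0}$ is an additive character, say $(-1)^{\mathrm{tr}(b_0x)}$. Let $U^\perp$ be the trace dual of $U$. Then
$$\sum_{b\in U^\perp}\psi_{a,b}=|U^\perp|\,\mathbf 1_U\,\psi_{a,0}=\sum_{b\in b_0+U^\perp}\psi_{a',b}.$$
Each side has $2^{\lceil s/2\rceil}$ codewords from distinct cyclic blocks, and no codeword occurs on both sides. ∎
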